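\documentclass{article}
\usepackage[letterpaper,top=1in,bottom=1in,left=1.5in,right=1.5in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{Convergence of Decoupled Approval Q-Learning\\
via a Square and a Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much theory is needed to show that an agent learns the right action
ranking from feedback it can tamper with? Uesato et al.\ (2020) proved that
decoupled approval Q-learning recovers the true approval differences almost
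surely, by reduction to a general stochastic approximation theorem. We give a
self-contained proof that fits on a page. Expanding the square of the error
shows that one series is finite, and expanding its cube shows that this series
bounds the total variation of the cube. The proof needs no martingale
convergence theorem, maximal inequality, stopping time or subsequence.
\end{abstract}

\section{Introduction}

An agent that can interfere with its own feedback may learn to do so instead of
performing its task. \citet{uesato2020} address this with \emph{decoupled
approval}: the agent takes one action, and asks its supervisor about a second
action drawn independently. Their main theorem concerns the Q-learning version,
DA-QL. It says that if tampering shifts the feedback by an amount that does not
depend on the query, then the differences between learned Q-values converge
almost surely to the differences between true approvals.

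Why this should hold is easy to see. Consider an agent that can bribe its
supervisor to add ten points to the next score. The bribe is placed without
knowledge of the query, and DA-QL gives every query the same expected learning
rate. On average, the bribe therefore raises all Q-values equally. The harder
step is to pass from an average over one update to almost every infinite run,
and the original proof delegates this step to a theorem of
\citet{jaakkola1994}. We ask:
\begin{center}
\emph{Can the almost sure guarantee be read directly off the update rule?}
\end{center}

\paragraph{Our contributions}
We prove the theorem, for the unmodified algorithm, from one formula for the
update and the expansions of $y^2-x^2$ and $y^3-x^3$ (\S\ref{sec:main}). The
only limit theorem of probability we use is that a nonnegative series with
finite expectation is almost surely finite. The cube comes from an argument of
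\citet{tao1997} in control theory, and \S\ref{sec:related} credits the other
ingredients. We also make explicit a condition that the original proof uses
tacitly: the state in question must be visited infinitely often. This condition
cannot be dropped, and it is automatic in communicating environments
(\S\ref{sec:assumptions}).

\section{Technical Preliminaries}
\label{sec:prelim}

\paragraph{Corrupt feedback MDPs}
We work in the tabular setting of \citet{uesato2020}, an instance of the corrupt
feedback MDPs (CFMDPs) of \citet{kumar2020}. There are finite sets $\cS$ of
states and $\cA$ of actions, an initial state $S_0$ with any distribution, a
transition kernel $f$, and an approval function
$\delta:\cS\times\cA\to\mathbb{R}$. At time $t$ the agent takes an action $A_t$
and submits a query $K_t\in\cA$. The next state is drawn from
$f(\cdot\mid S_t,A_t)$, regardless of the query. An action is
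\emph{approval-optimal} at $s$ if it maximizes $\delta(s,\cdot)$.

\begin{definition}[Additive query-independent corruptions]
Each state $x$ has an offset $c_x\in\mathbb{R}$, and the feedback observed after
step $t$ is $\tilde D_{t+1}=\delta(S_t,K_t)+c_{S_{t+1}}$.
\end{definition}

All corruptions below are of this form.

\paragraph{Notation}
The history is $H_t=(S_0,A_0,K_0,\dots,S_t)$, and $M_t(s)$ counts the times
$u\le t$ with $S_u=s$. An $\epsilon$-greedy distribution for $Q(s,\cdot)$ picks
a uniformly random action with probability $\epsilon$, and otherwise picks a
maximizer, with any fixed rule for ties. Since $H_t$ takes finitely many values,
every finite-time expectation below is a finite sum.

\section{Decoupled Approval Q-Learning}
\label{sec:main}

Algorithm~\ref{alg:daql} restates DA-QL. Its learning rate scale $\lambda$
satisfies $0<\lambda\le 1/|\cA|$, which is what makes the query exploration rate
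a probability.

\begin{algorithm}[ht]
\caption{DA-QL \citep{uesato2020}}
\label{alg:daql}
\begin{algorithmic}[1]
\STATE $Q_0:=0$
\FOR{$t=0,1,2,\dots$}
\STATE $\pi^A_t:=\epsilon$-greedy for $Q_t(S_t,\cdot)$ with
       $\epsilon=1/M_t(S_t)$
\STATE $\pi^K_t:=\epsilon$-greedy for $Q_t(S_t,\cdot)$ with
       $\epsilon=\max(1/M_t(S_t),\lambda|\cA|)$
\STATE Draw $A_t\sim\pi^A_t$ and $K_t\sim\pi^K_t$ independently, then observe
       $S_{t+1}$ and $\tilde D_{t+1}$
\STATE $\alpha:=\lambda\big/\big(M_t(S_t)\,\pi^K_t(K_t)\big)$
\STATE $Q_{t+1}(S_t,K_t):=(1-\alpha)Q_t(S_t,K_t)+\alpha\tilde D_{t+1}$, keeping
       all other entries
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use two features of the queries. For every $j\in\cA$,
\begin{equation}\label{eq:query}
\pi^K_t(j)\ge\lambda
\qquad\text{and}\qquad
\Prob(K_t=j\mid H_t,S_{t+1})=\pi^K_t(j).
\end{equation}
The first comes from the exploration rate. The second is decoupling: given
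$H_t$, the query is independent of $(A_t,S_{t+1})$. \\

\noindent\emph{Intuition for the proof.}
The error drifts towards zero, so its square pays for any time it spends away
from zero. This alone does not exclude rare excursions. However, a step of size
$h$ taken at height $x$ changes the cube by about $3x^2h$, which is proportional
to the amount the square has paid for that step. So the cube can only travel a
finite distance.

\subsection{Local Updates}

Fix a state $s$ and distinct queries $k,k'$. Choose an interval $I$ of length
$L>0$ containing all the numbers $c_x$ and $-\delta(s,j)$, and set
\[
Y_t(j)=Q_t(s,j)-\delta(s,j),\qquad
X_t=\frac{Y_t(k)-Y_t(k')}{L}.
\]
Let $\beta_t=1/M_t(s)$ if $S_t=s$, and $\beta_t=0$ otherwise. Both $X_t$ and
$\beta_t$ are determined by $H_t$. The nonzero $\beta_t$ are
$1,\frac12,\frac13,\dots$ in order. Thus on every run $\sum_t\beta_t^2\le2$, and
$\sum_t\beta_t=\infty$ exactly when $s$ is visited infinitely often.

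\begin{proposition}\label{prop:local}
For every $t$,
\begin{equation}\label{eq:local}
|X_t|\le1,\qquad
|X_{t+1}-X_t|\le\beta_t,\qquad
\E[X_{t+1}-X_t\mid H_t]=-\lambda\beta_tX_t .
\end{equation}
\end{proposition}

\begin{proof}
The update rule reads
\[
Y_{t+1}(j)-Y_t(j)=\alpha_t(j)\big(c_{S_{t+1}}-Y_t(j)\big),
\qquad
\alpha_t(j)=\lambda\beta_t\,\frac{\ind\{K_t=j\}}{\pi^K_t(j)} .
\]
By \eqref{eq:query}, $0\le\alpha_t(j)\le\beta_t\le1$. So each $Y_t(j)$ starts in
$I$ and only ever moves part of the way towards a point of $I$. It therefore
stays in $I$, and moves by at most $L\beta_t$. As only one $j$ moves at a time,
both inequalities follow. Again by \eqref{eq:query},
\begin{equation}\label{eq:mean}
\E[Y_{t+1}(j)-Y_t(j)\mid H_t,S_{t+1}]
=\lambda\beta_t\big(c_{S_{t+1}}-Y_t(j)\big).
\end{equation}
Subtracting the case $j=k'$ from the case $j=k$ cancels the offset and leaves
$-\lambda\beta_tLX_t$, which depends only on $H_t$.
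\end{proof}

\subsection{Convergence}

We can now prove the main theorem of \citet[\S3.2]{uesato2020}.

\begin{proposition}\label{prop:main}
For DA-QL under additive query-independent corruptions, almost surely, every
state $s$ that is visited infinitely often satisfies
\[
\big(Q_t(s,k)-Q_t(s,k')\big)-\big(\delta(s,k)-\delta(s,k')\big)
\longrightarrow0
\qquad\text{for all }k,k'\in\cA .
\]
\end{proposition}

\begin{proof}
There are finitely many triples $(s,k,k')$, so fix one with $k\ne k'$. The
displayed quantity is $LX_t$.

\emph{The square.} Since $y^2-x^2=2x(y-x)+(y-x)^2$, \eqref{eq:local} gives
\[
\E[X_{t+1}^2]-\E[X_t^2]\le-2\lambda\,\E[\beta_tX_t^2]+\E[\beta_t^2].
\]
Summing over $t$ gives $2\lambda\sum_t\E[\beta_tX_t^2]\le\E[X_0^2]+2\le3$. Hence,
almost surely,
\begin{equation}\label{eq:series}
\sum_t\beta_tX_t^2<\infty .
\end{equation}

\emph{The cube.} Fix a run on which \eqref{eq:series} holds. Since
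$y^3-x^3=3x^2(y-x)+(2x+y)(y-x)^2$, \eqref{eq:local} gives
\begin{equation}\label{eq:cube}
\sum_t\big|X_{t+1}^3-X_t^3\big|
\le3\sum_t\beta_tX_t^2+3\sum_t\beta_t^2<\infty .
\end{equation}
So $X_t^3$ converges, and therefore so does $X_t$. If $s$ is visited infinitely
often, then $\sum_t\beta_t=\infty$, and \eqref{eq:series} forces the limit to be
$0$.
\end{proof}

\begin{remark}[Aligned convergence incentives]\label{rem:policy}
Suppose $s$ is visited infinitely often and $\delta(s,k)>\delta(s,k')$. By
Proposition~\ref{prop:main}, $Q_t(s,k)>Q_t(s,k')$ for all large $t$, so every
greedy action at $s$ is eventually approval-optimal. Because $\cS$ is finite,
the agent eventually visits only such states, and its exploration rate
$1/M_t(S_t)$ tends to $0$. Thus in every finite CFMDP with these corruptions,
the mass that $\pi^A_t$ places on approval-optimal actions tends to $1$ almost
surely.
\end{remark}

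\section{Related Work}
\label{sec:related}

\paragraph{Decoupled approval}
The algorithm and the theorem are due to \citet{uesato2020}, who build on
decoupled RL \citep{everitt2017}. Their Appendix~C contains the only earlier
proof of the theorem that we know. Proposition~\ref{prop:local} condenses their
expected-update calculation and their observation that convex combinations keep
the Q-values bounded. The two proofs part ways after that point.

\paragraph{Stochastic approximation}
The estimate for the square goes back to \citet{robbins1951}, who used it for
convergence in mean square. The usual short route to almost sure convergence is
the almost-supermartingale theorem of \citet{robbins1971}; see
\citet{karandikar2021} for its use on recursions like ours. Expository proofs
for ordinary Q-learning also import this step. \citet{regehr2021} cite an almost
sure Robbins--Monro theorem, and \citet[Lemma~2]{belomestny2026} apply the
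martingale convergence theorem.

\paragraph{From a finite series to a limit}
The closest work in method is the analysis of stochastic gradient descent by
\citet{li2019}. They bound the expectation of a series like \eqref{eq:series},
and then invoke a deterministic lemma on slowly moving sequences
\citep[Proposition~2]{alber1998}; see also \citet[Lemma~A.5]{mairal2013}. Series
of the same kind yield strong laws in \citet{davenport1963} and
\citet{lyons1988}. We follow this plan, with \eqref{eq:cube} in place of the
deterministic lemma. That inequality is a discrete form of the argument by which
\citet{tao1997} shows that a square-integrable function $g$ with bounded
derivative tends to zero: $(g^3)'=3g^2g'$ is integrable. \citet{farkas2016}
discuss this variant of Barb\u{a}lat's lemma. Our contribution is to combine
these ideas into a proof for DA-QL that imports none of the results above.

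\section{Discussion}
\label{sec:discussion}

\subsection{Comparison of Proofs}

Table~\ref{tab:routes} lists what each route needs beyond the one-step analysis.
Its middle rows are the natural ways to shorten the original proof with existing
tools; we have not seen either written out for DA-QL.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.25\textwidth}p{0.27\textwidth}p{0.36\textwidth}}
\toprule
\textbf{Route} & \textbf{Work on the page} & \textbf{Convergence supplied by}\\
\midrule
\citet{uesato2020} & An auxiliary vector process and four conditions &
The stochastic approximation theorem of \citet{jaakkola1994}\\[2pt]
Supermartingale & The square &
\citet{robbins1971}, which rests on Doob's convergence theorem\\[2pt]
As in \citet{li2019} & The square and an increment bound &
The lemma of \citet{alber1998}, usually proved by tracking crossings between two
levels\\[2pt]
This paper & The square & The single line \eqref{eq:cube}\\
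\bottomrule
\end{tabular}
\caption{\textbf{Routes to Proposition~\ref{prop:main}.} Each of the first three
relies on a separate result to rule out oscillation of the error.}
\label{tab:routes}
\end{table}

The supermartingale route looks about as short as ours, but the theorem it cites
is what asserts that $X_t^2$ converges, and that is the substance of the claim.
A general theorem is unnecessary here because DA-QL bounds each step by
$\beta_t$ on every run, not merely in mean square.

\subsection{Assumptions}
\label{sec:assumptions}

\paragraph{Infinitely many visits}
The original statement lists no condition on $s$. Its proof, however, identifies
$\sum_t\beta_t$ with a multiple of the full harmonic series (Appendix~C.2,
Condition~2), and so assumes that $s$ is almost surely visited infinitely often.
Proposition~\ref{prop:main} contains that case, and also applies when the event
has probability less than one. Without the condition, the statement is false
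(Appendix~\ref{app:example}).

In the standard setting the condition is automatic. Call a CFMDP
\emph{communicating} if every state can be reached from every other with positive
probability under some sequence of actions.

\begin{proposition}\label{prop:visits}
In a communicating CFMDP, DA-QL almost surely visits every state infinitely
often. The limit in Proposition~\ref{prop:main} then holds almost surely for all
$s,k,k'$.
\end{proposition}

\noindent The proof is in Appendix~\ref{app:visits}. Neither
Proposition~\ref{prop:main} nor Remark~\ref{rem:policy} depends on it.

\paragraph{Decoupling and importance sampling}
Decoupling is used only to obtain \eqref{eq:mean}. Importance sampling makes the
coefficient of the offset in that equation the same for every $j$. Without it,
the coefficient would be $\lambda\beta_t\pi^K_t(j)$, and the offset would in
general survive the subtraction. This is the confounding described by
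\citet[Appendix~D]{uesato2020}.

\paragraph{Fixed offsets}
The proof of Proposition~\ref{prop:main} uses nothing about how actions are
chosen, beyond their conditional independence from the query. It also allows the
offset to be chosen afresh at each step, from a fixed bounded interval, by an
adversary who sees the history and the action but not the current query. One
takes $I$ to contain that interval, includes past offsets in $H_t$, and
conditions on the current offset in place of $S_{t+1}$ in \eqref{eq:query} and
\eqref{eq:mean}.

\section{Conclusion}

The convergence guarantee for DA-QL follows directly from its update rule. The
corruption cancels in the expected difference of two updates, the square of the
remaining error yields a finite series, and the cube turns that series into a
limit.

\paragraph{Limitations and future work}
Our argument relies on bounded feedback and on query probabilities bounded away
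from zero, so it does not replace stochastic approximation theorems that allow
unbounded noise. Like the original theorem, it is tabular and requires
query-independent corruption. It would be interesting to know whether an equally
short argument applies with linear function approximation.

\appendix

\section{Proof of Proposition~\ref{prop:visits} (exploration)}
\label{app:visits}

That exploration at rate $1/M_t(s)$ suffices in communicating MDPs is known
\citep{singh2000}. We include a proof that uses the same tools as the main text.

\begin{proof}
Suppose $f(s'\mid s,a)>0$ for some action $a$. Put $\rho=f(s'\mid s,a)/|\cA|$,
and define $\beta_t$ for the state $s$ as before. When $S_t=s$ we have
$\pi^A_t(a)\ge\beta_t/|\cA|$, and otherwise $\beta_t=0$. In both cases,
\[
\Prob(S_{t+1}=s'\mid H_t)\ge\rho\beta_t .
\]
Fix $T$. For $t\ge T$, let $E_t$ be the event that $S_u\ne s'$ whenever
$T<u\le t$. This event is determined by $H_t$, so
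\[
\rho\,\E[\beta_t\ind_{E_t}]
\le\Prob\big(E_t\cap\{S_{t+1}=s'\}\big)
=\Prob(E_t)-\Prob(E_{t+1}).
\]
Summing over $t\ge T$ shows that $\sum_{t\ge T}\beta_t\ind_{E_t}$ has expectation
at most $1/\rho$, and so is almost surely finite. Thus, almost surely, if $s'$ is
never visited after time $T$, then $s$ is visited only finitely often.

Take the union of the exceptional null sets over all $T$ and all such pairs
$(s,s')$. Outside this union, the set of states visited infinitely often is
closed under transitions of positive probability. It is nonempty because $\cS$
is finite, so in a communicating CFMDP it equals $\cS$.
\end{proof}

\section{Analysis of a state visited only once}
\label{app:example}

The following example shows that Proposition~\ref{prop:main} cannot be extended
to all states of an arbitrary CFMDP, even when there is no corruption.

\begin{example}
Let $\cS=\{s,z\}$, $\cA=\{k,k'\}$ and $S_0=s$, and let every transition lead to
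$z$. Take $c_s=c_z=0$, $\delta(s,k)=1$, $\delta(s,k')=-1$ and
$\delta(z,\cdot)=0$.
\end{example}

The first query is uniform, so the first learning rate is $2\lambda\le1$.
Whichever query is drawn, $Q_1(s,k)-Q_1(s,k')=2\lambda$. The agent never returns
to $s$, so for all $t\ge1$,
\[
\big(Q_t(s,k)-Q_t(s,k')\big)-\big(\delta(s,k)-\delta(s,k')\big)
=2\lambda-2\le-1 .
\]

\end{document}
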